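# A finiteness dichotomy for Gaussian mixed graphs with hidden variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether Gaussian graphical models with arbitrarily many hidden vertices produce infinitely many different models for a fixed number of observed variables. Models are compared up to Euclidean closure. For graphs with undirected and directed edges the number of models is finite, and it stays finite when a bounded number of bidirected edges is allowed. Consequently, all mixed graphs together produce only finitely many vanishing ideals. With unrestricted bidirected edges there are infinitely many models on three observed variables. For the simplest such graphs we determine all limits of models: they are the closed convex cones, between the diagonal and the full positive semidefinite cone, whose duals are closed under the Schur product. The proofs use graph minors, matroid intersection and the spectrum of the Hamming cube.

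## 1. Introduction

A Gaussian graphical model is a family of covariance matrices parametrized by a graph. When some variables are hidden, only a principal submatrix is seen. Sullivant, Talaska and Draisma [19] characterized the rank conditions on such matrices by trek separation, for mixed graphs with directed, undirected and bidirected edges. On $n$ observed variables only finitely many patterns of ranks are possible. But marginal models also satisfy equations that are not minors [3], and they satisfy inequalities. It is therefore natural to ask whether ever larger hidden structures keep producing new models on the same $n$ variables.

The answer depends on the type of edge. Our first main result is that undirected and directed edges, in any number, produce finitely many models. The main difficulty is the undirected part, all of whose vertices may influence the observed variables along directed paths. Our second main result is that bidirected edges between hidden vertices produce infinitely many models, with uncountably many limits. For example, for each real $t\ge2$, the statement that the correlation matrix has largest eigenvalue at most $t$ defines a limit of marginal models.

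One reason to ask the question is that a finite answer is needed before any finite class of graphs can represent all marginal models. Ancestral graphs do this for conditional independence [16]. Evans [6] did it for directed graphs whose hidden variables have unrestricted state spaces, where hidden variables can be merged. Scalar Gaussian variables cannot be merged, because trek separation counts them. Cut sparsifiers [9, 11] bound the number of vertices needed to preserve separator sizes, which govern only the ranks. Finite classifications are also known for planar networks with positive weights and terminals on the outer face [1, 15]. We assume neither planarity nor positivity.

A second reason comes from [19] itself, where each bidirected edge is replaced by a hidden common parent. This subdivision keeps the Zariski closure but can shrink the model. Drton and Yu [4] described the loss for chordless cycles, and Fox, Käufl and Drton [7] showed that some mixed graph models are not margins of directed models. Our results show that subdivision collapses infinitely many models to finitely many.

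Section 2 states the results, for directed, undirected and mixed graphs in turn. Section 3 proves them in the same order. Section 4 lists what remains open.

## 2. Marginal models

We use the mixed graphs of [19]. The vertex set $V$ has a subset $U$ such that undirected edges lie within $U$, bidirected edges lie within $V\setminus U$, and no directed edge points from $V\setminus U$ into $U$. There are no directed cycles. The vertices in $O=[n]\subseteq V$ are *observed*, and the others are *hidden*.

A symmetric matrix or quadratic form is *supported* on a graph if its off-diagonal entries vanish at the nonedges. The covariance matrix of the observed variables is

$$\Sigma=Y^\top\begin{pmatrix}K^{-1}&0\\0&\Phi\end{pmatrix}Y,\qquad Y=(\Lambda^{-1})_{V,O}.\tag{1}$$

Here $I-\Lambda$ is the matrix of real weights on the directed edges. The matrices $K$ and $\Phi$ are positive definite, and are supported on the undirected and the bidirected part, respectively.

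**Definition 2.1.** The *marginal model* $\mathcal M(G)$ is the Euclidean closure of the set of matrices (1).

Two graphs with the same marginal model have the same supremum of the likelihood for every sample.

### 2.1. Directed graphs

The directed edges enter (1) only through $Y$, whose entries are sums over paths. A *network* $N$ is a directed acyclic graph with a list of $a$ sources, the inputs, and a disjoint list of $b$ sinks, the outputs. Given real edge weights, its *path matrix* has as $(i,j)$ entry the sum of the path monomials from input $i$ to output $j$. Let $\mathcal P(N)$ be the closure of the set of path matrices. We need the following auxiliary fact.

**Proposition 2.2.** *For fixed $a$ and $b$, there are finitely many sets $\mathcal P(N)$.*

### 2.2. Undirected graphs

For an undirected graph $H$, let $\mathcal U(H)$ be the closure of the set of inverses of positive definite matrices supported on $H$. It is stable under $\Gamma\mapsto D\Gamma D$ for every diagonal matrix $D$. In (1), each vertex contributes to the observed vector through its row of $Y$, so we attach these rows to the vertices.

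**Definition 2.3.** A *labelled graph* $(H,y)$ is an undirected graph with a vector $y_v\in\mathbb R^n$ at each vertex. With $Y$ the matrix whose rows are the labels, put
$$\mathcal N(H,y)=\overline{\{Y^\top\Gamma Y:\Gamma\in\mathcal U(H)\}}.$$
A *minor* of $(H,y)$ is obtained by deleting edges and vertices and contracting edges. A contracted edge keeps the name and label of one of its ends.

Multiplying labels by scalars does not enlarge $\mathcal N(H,y)$. The marginal model of an undirected graph is the case where the observed vertices carry the standard basis and all other labels are zero.

**Theorem 2.4 (Small minors suffice).** *For each $n$ there is a number $f(n)$ such that, for every labelled graph, $\mathcal N(H,y)$ is the union of the sets $\mathcal N(H',y)$ over the minors $H'$ with at most $f(n)$ vertices.*

### 2.3. Mixed graphs

**Theorem 2.5 (Finiteness for mixed graphs).** *Fix $n$ and $b$. The mixed graphs with $n$ observed vertices and at most $b$ bidirected edges have only finitely many marginal models.*

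This covers all undirected graphs, and all mixed graphs whose bidirected edges join observed vertices. Within either class, every marginal model is therefore realized with a number of hidden vertices bounded in terms of $n$. For equality constraints, no restriction is needed.

**Corollary 2.6.** *The marginal models of all mixed graphs with $n$ observed vertices have only finitely many vanishing ideals. In particular, these ideals are generated in a degree bounded in terms of $n$.*

*Proof.* As in [19], replace each bidirected edge by a new hidden parent of its two ends. This amounts to restricting $\Phi$ in (1) to a set that contains all strictly diagonally dominant choices. These form a nonempty open set and (1) is rational, so the ideal is unchanged. Now apply Theorem 2.5 with $b=0$. ∎

The bound $b$ cannot be removed from Theorem 2.5. Call $G$ an *aggregation graph* if each hidden vertex $u$ has one child $\pi(u)\in O$ and all other edges are bidirected edges between hidden vertices. Such graphs are ancestral. Giving each observed vertex an extra, otherwise isolated, hidden parent does not change the model, so we take $\pi$ to be onto. The edge weights and the observed error variances can then be absorbed into $\Phi$. Thus $\mathcal M(G)$ is the closure of the convex cone of matrices

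$$\sigma_{ab}=\sum_{\pi(u)=a,\ \pi(v)=b}\phi_{uv},\tag{2}$$

where $\Phi\succeq0$ is supported on the hidden bidirected graph.

**Example 2.7 (Wound cycles).** Let $n=3$ and let $m$ be an odd multiple of $3$. Take a hidden bidirected cycle on $\mathbb Z/m$, with $\pi(u)=u\bmod 3$. Then
$$\max_{0\ne\Sigma\in\mathcal M(G)}\frac{\sigma_{12}+\sigma_{13}+\sigma_{23}}{\operatorname{tr}\Sigma}=\frac1{2\cos(\pi/m)}.$$
For the upper bound, pair $\Phi$ with the positive semidefinite matrix $(\cos((u-v)\alpha))_{u,v}$, where $\alpha=\pi-\pi/m$. For equality, give $\Phi$ a unit diagonal and the value $1/(2\cos(\pi/m))$ on each edge. This is Lovász's computation for odd cycles [12]. So these models are all different, and the length of the hidden cycle can be read from the model for three variables.

Much more than this sequence occurs. Write $\circ$ for the entrywise, or Schur, product and $C^*$ for the dual of a cone of symmetric matrices. We say that closed cones of positive semidefinite matrices *converge* if their slices of trace one converge in the Hausdorff metric.

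**Definition 2.8.** A *Schur cone* is a closed convex cone $C$ of positive semidefinite $n\times n$ matrices that contains the nonnegative diagonal matrices and satisfies $C^*\circ C^*\subseteq C^*$.

**Theorem 2.9 (Limits of hidden bidirected models).** *A closed cone is a limit of marginal models of aggregation graphs if and only if it is a Schur cone.*

**Example 2.10 (Eigenvalue bounds).** For $2\le t\le n$ let
$$C_t=\{\Sigma: 0\preceq\Sigma\preceq t\operatorname{diag}\Sigma\}.$$
Let $\omega$ have unit diagonal and off-diagonal entries $-1/(t-1)$. The second inequality says that $\Sigma\circ\omega\succeq0$. Hence $C_t^*$ is the closure of $\{P+\omega\circ P':P,P'\succeq0\}$. Since $\omega\circ\omega\succeq0$, each $C_t$ is a Schur cone. Equicorrelation matrices show that these cones are distinct. For $n\ge3$ there are thus uncountably many limits.

## 3. Proofs

All normal vectors are centered. We use one pigeonhole argument several times.

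**Lemma 3.1.** *Let $\mu$ assign a value in $\{0,\dots,p\}$ to each subinterval of $[k^{p+1}]$, weakly increasing under inclusion. Then there are $k$ consecutive intervals that each have the same value as their union.*

*Proof.* Split the interval into $k$ equal parts. If some part has a smaller value, repeat within that part. This can happen at most $p$ times. ∎

### 3.1. Proof of Proposition 2.2 (directed graphs)

We first bound the width of the network, and then its length.

Given a path matrix, choose weights that realize it with as few nonzero edges as possible, and discard the other edges. Every remaining edge lies on an input–output path. Suppose no directed path contains two edges of a set $F$. Then the path matrix is an affine function of the weights on $F$. If $\#F>ab$, we can move these weights along a line, keeping the matrix fixed, until one vanishes. So $\#F\le ab$, and by Dilworth's theorem the edges are covered by $w=ab$ input–output paths. Thus $\mathcal P(N)$ is a finite union of sets $\mathcal P(N')$ with $N'$ covered by $w$ paths. It suffices to treat such networks.

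Subdividing edges does not change $\mathcal P$. We may therefore arrange the vertices in levels of size at most $w$, with inputs first, outputs last and edges only between consecutive levels. Now delete edges for as long as $\mathcal P$ is unchanged. Call the gap between two levels *busy* if its edges do not form a matching. A run of gaps that are not busy can be merged into one gap. So it suffices to bound the number of busy gaps in terms of $w$.

Suppose there are very many, and cut the network into consecutive pieces that each contain one. Apply Lemma 3.1 to $w$ minus the largest number of vertex-disjoint paths crossing an interval. This gives a long sequence of blocks in which every union of consecutive blocks has the same such number $r$. Fix $r$ disjoint paths through the sequence, called *wires*. An *ear* from wire $i$ to wire $j\ne i$ is a directed path between them with no inner vertex on a wire. A second application of Lemma 3.1 gives $k$ consecutive blocks, with $k$ as large as we like, that each have ears for the same ordered pairs as their union.

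Let $\preceq$ be the preorder generated by these pairs. Let $\mathfrak A$ be the algebra of $r\times r$ matrices whose $(i,j)$ entry vanishes unless $i\preceq j$.

By Menger's theorem, a set $S$ of $r$ vertices meets all paths across the first block, and a set $S'$ of $r$ vertices meets all paths across the last. Each has one vertex on every wire. Split each path at its first vertex in $S$ and its last vertex in $S'$. The path matrix of the $k$ blocks then factors as $AgB$, where $A$ depends only on the first block and $B$ only on the last. The matrix $g$ sums the paths from $S$ to $S'$, so $g\in\mathfrak A$.

Let $g_1\in\mathfrak A$ sum the paths from $S$ to the wire vertices at the end of the first block. Let $g_2\in\mathfrak A$ sum the paths from the wire vertices at the start of the last block to $S'$. With weight one on the wires and zero elsewhere, $g=g_1=g_2=I$. So for generic weights, $h=g_1^{-1}gg_2^{-1}\in\mathfrak A$ exists and has nonzero leading principal minors.

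Gaussian elimination writes $h$ as a product of a diagonal matrix and at most $r^2$ matrices $I+cE_{ij}$ with $i\preceq j$ and $i\neq j$. For distinct $i,l,j$, the commutator of $I+cE_{il}$ and $I+E_{lj}$ is $I+cE_{ij}$. Hence $h$ is a product of boundedly many factors, each diagonal or of the form $I+cE_{ij}$ for a pair with an ear. Any block realizes any such factor using its wires and at most one ear.

For large $k$, we can therefore keep the weights in the first and last blocks, use only the wires in the second, and realize $h$ in the others. The path matrix is still $Ag_1hg_2B=AgB$. Generic weights are dense, so the edges of the second block that are not on wires can be deleted without changing $\mathcal P$. Such edges exist because the block has a busy gap. This is a contradiction. ∎

### 3.2. Proof of Theorem 2.4 (undirected graphs)

The closure $\mathcal U(H)$ contains distributions that satisfy exact linear equations.

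**Lemma 3.2.** *Let $L\subseteq\mathbb R^{V(H)}$ be defined by linear equations $\ell_j=0$, each involving only the vertices of a clique. Let $Q$ be a quadratic form supported on $H$ and positive definite on $L$. Then the normal distribution on $L$ with density proportional to $e^{-Q/2}$ has its covariance matrix in $\mathcal U(H)$.*

*Proof.* The form $Q+t\sum_j\ell_j^2$ is supported on $H$. In a basis adapted to $L\oplus L^\perp$, only its lower right block depends on $t$, through $t$ times a positive definite matrix. So it is positive definite for large $t$, and its inverse tends to $(Q|_L)^{-1}\oplus0$. ∎

It follows that $\mathcal N(H',y)\subseteq\mathcal N(H,y)$ for every minor $H'$. Indeed, a contraction is the equation $\eta_u=\eta_v$, and discarded labels can be multiplied by zero.

Let $\mathcal N^-(H,y)$ be the union of the sets $\mathcal N(H',y)$ over minors with fewer vertices. It is a finite union, hence closed. Call $(H,y)$ *reducible* if $\mathcal N(H,y)=\mathcal N^-(H,y)$. By induction, it suffices to show that every sufficiently large labelled graph is reducible.

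**Lemma 3.3.** *If $H-S$ has more than $\binom{\#S+n+1}{2}$ components, then $(H,y)$ is reducible.*

*Proof.* The matrix $-Y^\top K^{-1}Y$ is the Schur complement of $K$ in $\left(\begin{smallmatrix}K&Y\\Y^\top&0\end{smallmatrix}\right)$. Eliminating a component $D_j$ subtracts a symmetric matrix $Q_j$ of size $\#S+n$. By Carathéodory's theorem, $\sum Q_j=\sum c_jQ_j$ with all $c_j\ge0$ and at most $\binom{\#S+n+1}2$ of them positive. Delete $D_j$ when $c_j=0$, and otherwise divide $K_{D_j,D_j}$ by $c_j$. The result of eliminating all components is unchanged. So the new $K$ is positive definite and gives the same covariance matrix. ∎

The central step is that a long, repetitive subgraph can imitate any subgraph with the same boundary and the same span of labels.

**Definition 3.4.** A *tube* of length $k$ in $(H,y)$ consists of subgraphs $F_1,\dots,F_k$ called *blocks*, $r\ge1$ disjoint paths called *wires*, some further vertices called *hubs*, and subspaces $E_1,\dots,E_r\subseteq\mathbb R^n$. They must satisfy the following conditions.

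1. Each wire is a concatenation of $k$ paths of positive length, the $t$th lying in $F_t$. Two blocks share only hubs and, if they are consecutive, the common ends of these paths.
2. There is a *pattern graph* on the wires and hubs, in which the wires induce a connected graph and every hub is adjacent to a wire. For each edge $ij$ of the pattern, every block contains a *rung*: a path from $i$ to $j$ whose inner vertices avoid all wires and hubs.
3. In every block, $E_i$ is spanned by the labels of some vertices attached to wire $i$. A vertex is *attached* to a wire if it lies on it, or is joined to it within the block by a path that otherwise avoids all wires and hubs.

The *boundary* $S$ consists of the hubs and both ends of every wire. We put $E=E_1+\dots+E_r$.

**Lemma 3.5.** *Suppose $(H,y)$ contains a tube whose length is sufficiently large in terms of $\#S$ and $n$. Let $A$ be a set of vertices that meets the tube exactly in $S$. Let $\eta$ be a normal vector indexed by $A$, with concentration matrix supported on the union of $H[A]$ and the complete graph on $S$. Let*
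$$X=\sum_{v\in A}\eta_vy_v+R\eta_S+\varepsilon,\tag{3}$$
*where $R$ is a linear map into $E$, and $\varepsilon$ is a normal vector with values in $E$, independent of $\eta$. Then $\operatorname{Cov}X\in\mathcal N^-(H,y)$.*

*Proof.* Write $x$, $x'$ and $z$ for the coordinates of $\eta$ at the left ends, the right ends and the hubs. The concentration form of $\eta$ is
$$q_0(\eta)+q_1(x,z)+q_2(x',z)+x'^\top gx,\tag{4}$$
with $q_0$ supported on $H[A]$. Since $\mathcal N^-$ is closed, we may assume that $g$ is invertible. Write $\varepsilon=\sum_{j=1}^ne_jw_j$, with $w_j\in E$ and $e$ standard normal.

We construct a minor containing $H[A]$, together with equations and a form $Q$ as in Lemma 3.2, and a scalar for each label. The *output* is the sum of the variables times their scaled labels. We start with $Q=q_0$ and scalar one on $A$. All other scalars are zero unless specified.

Move along the tube from the left. Contract all wire edges except those explicitly kept, and delete all unused vertices outside $A$. At each moment every wire has a current vertex, whose variable we call its *register*. Initially the registers hold $x$. There are two basic operations.

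*Gates.* Let $i$ be a wire and $j$ a neighbor of $i$ in the pattern. Take three blocks. In the first and the third, contract a rung from $i$ to $j$ down to an edge. In the second, keep one edge $uu'$ of wire $i$. Then $u$, $u'$ and the current vertex $v$ of $j$ form a triangle. Impose $\eta_{u'}=\alpha\eta_u+\beta\eta_v$, with $\alpha\ne0$. For $\beta=0$ no rungs are needed.

Three gates exchange two adjacent registers:
$$(s,t)\to(s+t,t)\to(s+t,s)\to(t,s).$$
This is the familiar crossover for planar circuits [14]. Since the wires are connected in the pattern, we obtain all permutations of the registers. Gaussian elimination then shows that boundedly many gates bring the registers to any state $g'x+h'z$ with $g'$ invertible. In particular, any linear form $\xi(x,z)$ that depends on $x$ can be placed in any register.

*Readouts.* Suppose a gate has just created a vertex on wire $i$ that holds $\xi$. In the next block, contract a vertex attached to wire $i$ into the current vertex, and keep its label. By condition 3, at most $n$ repetitions, each preceded by the gate $\eta_{u'}=\eta_u$, select labels that form a basis of $E_i$. Doing this for every wire and choosing the scalars, we can add $\xi w$ to the output for any $w\in E$.

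The forms $\xi(x,z)$ that depend on $x$ span all linear forms in $(x,z)$, and their squares span all quadratic forms. So with boundedly many operations we can add $q_1$ to $Q$, using diagonal terms only. We can likewise add to the output the part of $R\eta_S$ that involves $x$ and $z$.

Next we produce $\varepsilon$. Fix $\delta>0$. Add $-x_1w_1/\delta$ to the output and restore the registers to $x$. Keep an edge $uu'$ of the first wire, impose no equation on it, and add $e_1^2$ to $Q$, where $e_1=(\eta_{u'}-\eta_u)/\delta$. The first register now holds $x_1+\delta e_1$. Add $(x_1+\delta e_1)w_1/\delta$ to the output. The net contribution is $e_1w_1$. Repeat this for $e_2,\dots,e_n$, each time with the new register contents in the role of $x$. We end with $\tilde x$, which is $x$ with $\delta\sum_je_j$ added to its first coordinate. Bring the registers to $g\tilde x$.

Working in the same way from the right, add $q_2$ to $Q$, add the rest of $R\eta_S$ to the output, and restore those registers to $x'$. Only boundedly many blocks have been used, and we may assume that at least two remain. In the remaining blocks contract each wire to a single edge. These edges allow us to add $x'^\top g\tilde x$ to $Q$.

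The resulting minor has fewer vertices than $H$. The solution space of the equations has coordinates $(\eta,e)$, and on it the output is exactly (3). The form $Q$ restricts to the sum of (4), $|e|^2$ and a term of order $\delta$. Apply Lemma 3.2 for small $\delta$, and let $\delta\to0$. ∎

Vectors of the form (3) arise as follows. Let $\eta$ have concentration matrix $K$ supported on $H$, and let $D$ be a vertex set whose neighbors lie in $S\subseteq A=V(H)\setminus D$. The concentration matrix of $\eta_A$ is a Schur complement of $K$, so it is supported on $H[A]$ together with the complete graph on $S$. Also, $\eta_D$ is a linear function of $\eta_S$ plus noise independent of $\eta_A$. Therefore:

$(*)$ *If the labels on $D$ lie in $E$, then $\sum_v\eta_vy_v$ has the form (3).*

It remains to find tubes. A *separation* is a pair $(A,B)$ of vertex sets covering $V(H)$, with no edge between $A\setminus B$ and $B\setminus A$. Its *order* is $\#(A\cap B)$. A *tangle* $\mathcal T$ of order $\theta$ contains one of $(A,B)$ and $(B,A)$ for each separation of order less than $\theta$, so that no three of its members have $H[A_1]\cup H[A_2]\cup H[A_3]=H$. We use the following known results.

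**Theorem 3.6 (Robertson–Seymour [17]; Marx–Seymour–Wollan [13, 1.2]).**

1. *A graph with no tangle of order $\theta$ has treewidth bounded in terms of $\theta$.*
2. *For a tangle $\mathcal T$ of order $\theta$, let $\rho(Z)$ be the least order of a separation $(A,B)\in\mathcal T$ with $Z\subseteq A$, or $\theta$ if there is none. Then $\rho$ is the rank function of a matroid.*
3. *Let $1\le r\le m$, let $\theta$ be sufficiently large in terms of $r$ and $m$, and let $\rho(Z)=\#Z=r$. Then $H$ has an $m\times m$ grid minor in which the first branch set of each of the first $r$ rows contains a vertex of $Z$. Moreover, no $(A,B)\in\mathcal T$ of order less than $m$ has all the branch sets of a row inside $A$.*

**Lemma 3.7.** *If $H$ has a tangle $\mathcal T$ whose order $\theta$ is sufficiently large in terms of $n$, then $(H,y)$ is reducible.*

*Proof.* Write $\operatorname{rk}Z$ for the dimension of the span of the labels on $Z$. Choose $(A,B)\in\mathcal T$ to minimize $\#S+\operatorname{rk}D$, where $S=A\cap B$ and $D=B\setminus A$. The minimum is at most $n$, because $(\varnothing,V(H))\in\mathcal T$. We claim that for every $Z\subseteq D$,
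$$\rho(S\cup Z)+\operatorname{rk}(D\setminus Z)\ge\#S+\operatorname{rk}D.\tag{5}$$
This is clear if $\rho(S\cup Z)=\theta$. Otherwise let $(A',B')\in\mathcal T$ attain $\rho(S\cup Z)$. Since $S\subseteq A'$, the separation $(A\cup A',B\cap B')$ has order at most $\rho(S\cup Z)$. It lies in $\mathcal T$, because $H[A]\cup H[A']\cup H[B\cap B']=H$. The vertices outside $A\cup A'$ lie in $D\setminus Z$, so minimality gives (5).

Taking $Z=\varnothing$ shows that $\rho(S)=\#S$. Edmonds' matroid intersection theorem [5] says that matroids on $D$ with rank functions $r_1,r_2$ have a common independent set of size $\min_Z(r_1(Z)+r_2(D\setminus Z))$. Apply it to $\rho(S\cup Z)-\#S$ and $\operatorname{rk}Z$. By (5), there is $T\subseteq D$ whose labels form a basis for the span of the labels on $D$, with $\rho(S\cup T)=\#(S\cup T)=:r\le n$.

If $r=0$, then $D$ is a nonempty union of components with zero labels, and can be deleted. Otherwise take the grid of Theorem 3.6 rooted at $S\cup T$, with $m>n$ large. The branch sets without a root avoid $S$, have a connected union and include a whole row. So they lie in $D$. Each rooted branch set contains a path from its root to a neighbor of the next branch set in its row. This path meets $S$ at most in the root, so it stays in $B$. Contract these paths onto the roots, and contract the unrooted branch sets.

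The resulting minor contains $H[A]$, and its first $r$ rows are the wires of a tube with left ends $S\cup T$, no hubs and $E=0$. Block $t$ consists of the edges from column $t$ to column $t+1$ and the edges within column $t+1$.

Now let $\eta$ have concentration matrix supported on $H$. Write $\sum_{v\in D}\eta_vy_v=\sum_{v\in T}\eta'_vy_v$. Then $\eta'_T$ is a linear function of $\eta_S$ plus noise independent of $\eta_A$. Add a little more independent noise to $\eta'_T$. The concentration matrix of $(\eta_A,\eta'_T)$ then exists, and is supported on $H[A]$ together with the complete graph on $S\cup T$. Give the right ends of the wires independent variables of small variance. Lemma 3.5 applies to the union of $A$, $T$ and the right ends. Letting the added variances tend to zero gives $\operatorname{Cov}\sum_v\eta_vy_v\in\mathcal N^-(H,y)$. ∎

For bounded treewidth we use linked sequences of separations with a repeating pattern. This is a standard device in graph minor theory [10, 20], to which we add the labels.

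**Lemma 3.8.** *If $H$ has treewidth less than $w$ and is sufficiently large in terms of $w$ and $n$, then $(H,y)$ is reducible.*

*Proof.* By Lemma 3.3, we may assume that deleting at most $w$ vertices leaves at most $c=\binom{w+n+1}2$ components. Order separations by $(A,B)\le(A',B')$ if $A\subseteq A'$ and $B\supseteq B'$.

We first find a long chain. Root a tree decomposition with bags of size at most $w$, and order the vertices by the depth of their highest bag. Let $C_0$ be a largest component of $H$. Let $C_{t+1}$ be a largest component of $C_t-v_t$, where $v_t$ is the first vertex of $C_t$. The set $N(C_t)$ of neighbors of $C_t$ consists of vertices earlier than $v_t$, so it lies in the highest bag of $v_t$. Hence $\#C_{t+1}\ge(\#C_t-1)/c$. The pairs $(V(H)\setminus C_t,\ C_t\cup N(C_t))$ form a strict chain of separations of order at most $w$, whose length grows with $H$.

Next, a strict chain of $m^{w+1}$ separations of order at most $w$ yields a strict chain of $m$ separations of one order $s\le w$, with $s$ disjoint paths from the first separator to the last. We prove this by induction on $w$, the case $w=0$ being trivial. Divide the chain into $m^w$ consecutive groups of size $m$. If the first and last separators of some group are joined by $w$ disjoint paths, use that group. Otherwise Menger's theorem gives, for each group, a separation of smaller order between its first and last members. These form a strict chain, and induction applies.

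Each of the $s$ paths meets every separator of the new chain exactly once. An interval of the chain, from $(A,B)$ to $(A',B')$, determines the graph $H[B\cap A']$. In this graph record:

- which of the $s$ paths have positive length;
- which pairs of them are joined by a rung;
- for each path $i$, the span $E_i$ of all labels attached to it.

Rungs and attachments are here required to avoid all $s$ paths except at their ends on those paths. All these data grow with the interval. Apply Lemma 3.1 to the sum of the two counts and the dimensions. We obtain $k$ consecutive blocks that each have the same data as their union $F$, with $k$ as large as we like.

Suppose no path has positive length in $F$. Then all the separators coincide. The chain is strict, so each block contains its own component of the complement of this separator. For $k>c$ this is impossible.

So consider the paths of positive length in $F$, and choose one connected component of them under the rung relation. Take its members as wires. Take as hubs the paths of length zero that have a rung to a wire. Restricting the blocks to the hubs and the vertices attached to wires in $F$ gives a tube, with $\#S\le2w$.

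Let $D$ be the set of vertices of the tube outside $S$. These vertices avoid the two end separators of $F$, so all their neighbors lie in $F$. Such a neighbor is attached to a wire or is the far end of a rung, and so belongs to the tube. Thus the neighbors of the set $D$ lie in $S$, and its labels lie in $E$. Now $(*)$ and Lemma 3.5 show that $(H,y)$ is reducible. ∎

*Proof of Theorem 2.4.* By Lemma 3.7 and Theorem 3.6(1), a labelled graph that is not reducible has treewidth bounded in terms of $n$. By Lemma 3.8, its size is bounded as well. ∎

### 3.3. Proof of Theorem 2.5 (mixed graphs)

Let $V_0$ be the set of ends of bidirected edges, so $\#V_0\le2b$. Let $H$ be the graph of undirected edges on $V\setminus V_0$. With subscripts selecting rows, (1) reads
$$\Sigma=Y_{V\setminus V_0}^\top\Gamma\,Y_{V\setminus V_0}+Y_{V_0}^\top\Phi_0Y_{V_0},\qquad\Gamma\in\mathcal U(H).$$
Apply Theorem 2.4 for each value of $\Lambda$. It shows that $\mathcal M(G)$ is the union, over the minors $H'$ of $H$ whose vertex set $T$ has size at most $f(n)$, of the sets
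$$\overline{\{Y_T^\top\Gamma'Y_T+Y_{V_0}^\top\Phi_0Y_{V_0}\}}.\tag{6}$$
Here $\Gamma'\in\mathcal U(H')$, $\Phi_0$ and $\Lambda$ vary independently.

Form a network $N$ from the directed part of $G$, adding an input that points to each vertex of $T\cup V_0$ and an output fed by each observed vertex. Its path matrices are the matrices $Y_{T\cup V_0}$ with rescaled rows and columns. Such rescaling does not change (6). Indeed, row scalings are absorbed by $\Gamma'$ and $\Phi_0$, and conjugating $\Lambda$ by a diagonal matrix turns nonzero column scalings into row scalings.

So (6) is determined by $H'$, the bidirected graph on $V_0$ and $\mathcal P(N)$. By Proposition 2.2, it belongs to a finite list depending only on $n$ and $b$. A finite list has finitely many unions. ∎

### 3.4. Proof of Theorem 2.9 (hidden bidirected edges)

The construction is suggested by Schoenberg's theorem [18], by which Schur powers generate the positive definite functions on spheres of unbounded dimension. We use a finite substitute: the Frankl–Rödl graphs [8], whose eigenvalues are Krawtchouk values [2].

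Let $t\in[-1,1]$ be rational, and restrict $d$ so that $(1-t)d/2$ is an even integer. Let $T_t$ be the symmetric matrix that averages a function on $\{\pm1\}^d$ over the points $z'$ with $\langle z,z'\rangle=td$.

**Lemma 3.9.** *Each character $\chi_J(z)=\prod_{j\in J}z_j$ is an eigenvector of $T_t$. Its eigenvalue is $t^m+o(1)$ as $d\to\infty$, uniformly in $J$, where $m=\min(\#J,d-\#J)$.*

*Proof.* The eigenvalue is the expectation of $(-1)^{\#(I\cap J)}$, for a uniformly random $I\subseteq[d]$ of size $(1-t)d/2$. This size is even, so we may replace $J$ by its complement and assume $\#J=m$. The cases $t=\pm1$ are immediate, so let $|t|<1$. For fixed $m$, the events $j\in I$, for $j\in J$, are asymptotically independent, and the expectation tends to $t^m$.

Now let $m\ge m_0$. Pair the elements of $J$ with distinct elements outside $J$. On the sets $I$ that contain exactly one element of some pair, switching the first such pair is a sign-reversing involution. So the absolute value of the eigenvalue is at most the probability that $I$ splits none of the first $m_0$ pairs. This probability does not depend on $J$, and tends to $((1+t^2)/2)^{m_0}$. Both this number and $|t|^{m_0}$ are small for large $m_0$. ∎

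*Proof of Theorem 2.9.* Let $G$ be an aggregation graph. By (2), $\omega\in\mathcal M(G)^*$ if and only if the matrix $(\omega_{\pi(u)\pi(v)})$ pairs nonnegatively with every $\Phi\succeq0$ supported on the hidden graph. The identity is such a $\Phi$, so semidefinite duality applies. The condition therefore says that this matrix agrees with a positive semidefinite matrix on the diagonal and on the edges. Schur products preserve this property, so $\mathcal M(G)$ is a Schur cone.

Suppose Schur cones $C_j$ converge to $C$. Then $C$ is convex and contains the nonnegative diagonal matrices. If $\omega,\omega'\in C^*$ and $\epsilon>0$, then $\omega+\epsilon I$ and $\omega'+\epsilon I$ lie in $C_j^*$ for large $j$. Their Schur product lies in these cones too, and hence in $C^*$. Letting $\epsilon\to0$ shows that $C$ is a Schur cone.

Conversely, let $C$ be a Schur cone. Since $vv^\top\in C^*$ and $v^\top(\Sigma\circ\omega)v=\langle\Sigma,\omega\circ vv^\top\rangle$, we have
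$$\Sigma\circ\omega\succeq0\qquad\text{for all }\Sigma\in C,\ \omega\in C^*.\tag{7}$$
The cone $C^*$ has nonempty interior, and its interior points have positive diagonal. It is stable under $\omega\mapsto D\omega D$ for diagonal $D$. So if $\omega^1,\omega^2,\dots$ are its rational members with unit diagonal, then the matrices $D\omega^iD$ are dense in $C^*$. It follows that the cones
$$C^{(k)}=\{\Sigma\succeq0:\ \Sigma\circ\omega^i\succeq0\text{ for }i\le k\}$$
decrease to $C$. By compactness they converge to $C$. It therefore suffices to construct, for given $k$ and $\epsilon>0$, an aggregation graph $G$ such that
$$\mathcal M(G)\subseteq C^{(k)},\qquad \Sigma+\epsilon I\in\mathcal M(G)\ \text{ for all }\Sigma\in C\text{ of trace one}.\tag{8}$$

Call a pair $a\ne b$ *active* if $\sigma_{ab}\ne0$ for some $\Sigma\in C$. Applying (7) to the Schur powers of $\omega^i$ shows that $|\omega^i_{ab}|\le1$ for active pairs. Let $d$ be a large multiple of four times a common denominator of the entries of $\omega^1,\dots,\omega^k$.

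The hidden vertices of $G$ are the tuples $(a,z_1,\dots,z_k)$ with $a\in[n]$ and $z_i\in\{\pm1\}^d$. The child of such a tuple is $a$. Join $(a,z)$ and $(b,z')$ by a bidirected edge when $a,b$ is active and
$$\langle z_i,z_i'\rangle=d\,\omega^i_{ab}\quad\text{for all }i\le k.$$

The Gram matrix $Z_i=(\langle z_i,z'_i\rangle/d)$ equals $\omega^i_{ab}$ on these edges and one on the diagonal. So if $\Phi$ gives $\Sigma$ in (2), then $\Phi\circ Z_i\succeq0$ gives $\Sigma\circ\omega^i$. This proves the first part of (8).

For the second part, let $\Sigma\in C$ have trace one. Define a block matrix $\Phi$ by
$$\Phi_{ab}=\sigma_{ab}\;T_{\omega^1_{ab}}\otimes\dots\otimes T_{\omega^k_{ab}}$$
when $a=b$ or $a,b$ is active, and by $\Phi_{ab}=0$ otherwise. Since $T_1=I$, it is supported on the hidden graph. Products of characters diagonalize all its blocks at once. Hence $\Phi$ is orthogonally similar to a direct sum of $n\times n$ matrices. By Lemma 3.9, each summand is within $o(1)$ of a matrix
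$$\Sigma\circ(\omega^1)^{\circ m_1}\circ\dots\circ(\omega^k)^{\circ m_k},$$
uniformly in the summand and in $\Sigma$. These matrices are positive semidefinite by (7). So $\Phi+\epsilon I\succeq0$ for large $d$. The rows of each $T_t$ sum to one, so (2) sends $2^{-dk}(\Phi+\epsilon I)$ to $\Sigma+\epsilon I$. ∎

## 4. Conclusions and open problems

For a fixed set of observed variables, mixed graphs impose only finitely many systems of equations. They define only finitely many marginal models unless the number of bidirected edges is unbounded. In that case they approximate every Schur cone.

Our bounds come from repeated pigeonhole arguments and a grid theorem, and are far too large for model search. We do not know whether $f(n)$ in Theorem 2.4 can be taken to be a polynomial. Our proofs also pass to limits in an essential way, so they do not decide whether Theorem 2.5 holds for the images of (1) before closure.

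Theorem 2.9 concerns aggregation graphs, whose models are convex. It would be interesting to describe the limits of marginal models of all mixed graphs, where Schur cones interact with the rank conditions from trek separation. Finally, trek separation extends to graphs with directed cycles, but our proof of Proposition 2.2 uses acyclicity. Finiteness in the presence of feedback is not settled here.
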